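\documentclass[10pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\begin{center}
{\Large\textsc{Asymptotic normality of $U$-statistics on bipartite networks\\ via diagonal blocks}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Le Minh, Donnet, Massol and Robin proved a Central Limit Theorem for $U$-statistics on dissociated row-column exchangeable matrices, with a square-integrable kernel of any size. We give a short elementary proof of their theorem. The $U$-statistic is compared with the average of its own copies on disjoint diagonal blocks. These copies are i.i.d., and by symmetry the mean squared error of the comparison is exactly a difference of two variances. The proof needs no Aldous-Hoover-Kallenberg representation, Hoeffding decomposition, H\'ajek projection, martingale or truncation. It relies only on the Central Limit Theorem for i.i.d.\ variables and L\'evy's continuity theorem.

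\paragraph{Keywords.} Central Limit Theorem, $U$-statistics, bipartite networks, dissociated arrays, blocking

\section{Introduction}

Many summaries of a network, such as its density or the frequency of a motif, are averages over small groups of nodes. Tests and confidence intervals for them usually rest on a Gaussian approximation. Since the groups overlap, the averaged terms are dependent, and the classical Central Limit Theorem (CLT) does not apply directly. This note gives a quick reduction to the classical case.

\paragraph{Dissociated RCE matrices.}
We model a bipartite network by an infinite random real matrix $Y=(Y_{ij})_{i,j\ge1}$, and we call its rows and columns \textit{nodes}. The matrix is \textit{row-column exchangeable} (RCE) when $(Y_{\sigma_1(i)\sigma_2(j)})_{i,j\ge1}$ has the law of $Y$ for all finite permutations $\sigma_1,\sigma_2$. It is \textit{dissociated} when the two corners $(Y_{ij})_{i\le m,\,j\le n}$ and $(Y_{ij})_{i>m,\,j>n}$ are independent for every $m$ and $n$.

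\paragraph{$U$-statistics and their limit theorems.}
A \textit{kernel} is a measurable real function $h$ of a $p\times q$ matrix, unchanged when the rows or the columns are reordered. Write $\llbracket m\rrbracket=\{1,\dots,m\}$. Given dimensions $m_N\ge p$ and $n_N\ge q$, let $\cS_N$ be the set of pairs $S=(\mathbf i,\mathbf j)$ made of a $p$-subset of $\llbracket m_N\rrbracket$ and a $q$-subset of $\llbracket n_N\rrbracket$, and let $Y_S$ be the corresponding submatrix. The statistic of interest is
\begin{equation*}
U^h_N=\binom{m_N}{p}^{-1}\binom{n_N}{q}^{-1}\sum_{S\in\cS_N}h(Y_S).
\end{equation*}
Its asymptotic normality is Theorem 4.1 of Le Minh, Donnet, Massol and Robin \cite{LDMR}. They express $Y$ through independent latent variables by the Aldous-Hoover-Kallenberg (AHK) theorem \cite{Aldous,Kallenberg}, build an orthogonal decomposition of $U^h_N$ in these variables, and show that two of its terms dominate. Finer decompositions, in the line of \cite{JN}, also describe the degenerate limits \cite{LM24,LM26}.

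The shortest route previously available, as far as we know, is the projection method of \cite{Hoeffding}, often named after H\'ajek (see \cite[Chapter 12]{vdV}). It extracts only the linear terms of the decomposition, and is used for multiway arrays in \cite{DDG}. It still needs the AHK theorem, which supplies the variables to project on. For jointly exchangeable arrays, the CLT goes back to \cite{Silverman} and has also been proved by backward martingales \cite{EW} and by Stein's method \cite{AO}. The martingale proof was adapted to RCE matrices and $2\times2$ kernels in \cite{LM23}.

\paragraph{Blocks and incomplete $U$-statistics.}
The ingredients used below are classical. Blocking is due to Bernstein \cite{Bernstein}, and the device of fixing the block size until the sample size has gone to infinity appears, for example, in \cite{Newman}. The closest precedent for our strategy is the work of Hartigan \cite{Hartigan}, extended by Carlstein \cite{Carlstein}, which ties the asymptotic normality of a statistic to its covariances with its own subsample values. Lemma~\ref{lem:symmetry} is the RCE form of a standard identity for incomplete $U$-statistics; see \cite{Blom} and \cite[Section 4.3]{Lee}. Lemma~\ref{lem:variance} is Hoeffding's count of overlaps \cite{Hoeffding}, which also appears in \cite[Section 5]{LDMR}. For i.i.d.\ data, averages of $U$-statistics over disjoint blocks are known as cheaper, asymptotically equivalent substitutes for the full statistic \cite{LX,CP}.

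\paragraph{Contribution.}
We observe that these ingredients prove the theorem of \cite{LDMR} straight from the definitions. Dissociation already provides i.i.d.\ variables, namely the values of the statistic on diagonal blocks, so there is no need to construct latent ones. This removes the AHK theorem, the one deep input of the projection method, together with the projections themselves. We are not aware of an earlier proof of this kind for exchangeable arrays.

\paragraph{Outline.}
Section~\ref{sec:cov} defines the covariances that make up the limiting variance. Section~\ref{sec:clt} states and proves the theorem. Its two lemmas are checked in Appendix~\ref{app:proofs}.

\section{Covariances of the kernel}
\label{sec:cov}

\paragraph{Notations.}
Throughout, $Y$ is a dissociated RCE matrix and $\E[h(Y_S)^2]<\infty$. The mean $U^h_\infty:=\E[h(Y_S)]$ is the same for every choice $S$ of $p$ rows and $q$ columns. We set
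\begin{equation*}
X_S:=h(Y_S)-U^h_\infty,\qquad Z_N:=U^h_N-U^h_\infty,\qquad s_N:=\E[Z_N^2].
\end{equation*}
Thus $Z_N$ is the average of the $X_S$ over $\cS_N$. Since $Y$ is RCE and $h$ is symmetric, any pair $\Phi$ of finite permutations of the rows and columns satisfies
\begin{equation}\label{eq:invariance}
(X_{\Phi S})_S\overset{\mathcal D}{=}(X_S)_S .
\end{equation}

\paragraph{Overlapping submatrices.}
By \eqref{eq:invariance}, $\E[X_SX_T]$ is determined by the numbers $r$ of rows and $c$ of columns common to $S$ and $T$. We call it $\gamma^{r,c}$. Dissociation gives $\gamma^{0,0}=0$.

\begin{remark}\label{rem:ahk}
In \cite{LDMR}, the theorem is phrased with a representation $Y_{ij}=\phi(\xi_i,\eta_j,\zeta_{ij})$ by i.i.d.\ variables, through $v^{1,0}_h=\V[\E[h(Y_S)\mid\xi_1]]$ and $v^{0,1}_h=\V[\E[h(Y_S)\mid\eta_1]]$, where $S=(\llbracket p\rrbracket,\llbracket q\rrbracket)$. As noted there, these numbers equal $\gamma^{1,0}$ and $\gamma^{0,1}$. Indeed, if row $1$ is the only node common to $S$ and $T$, then $\xi_1$ is the only latent variable common to $X_S$ and $X_T$. Given $\xi_1$, they are therefore independent with the same mean, so $\gamma^{1,0}=\E[\E[X_S\mid\xi_1]^2]=v^{1,0}_h$. Columns are treated alike. This remark serves only to match the two statements.
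\end{remark}

\section{Asymptotic normality}
\label{sec:clt}

By Remark~\ref{rem:ahk}, the following result is Theorem 4.1 of \cite{LDMR}. We also allow $V^h=0$, reading $\mathcal N(0,0)$ as the point mass at $0$.

\begin{theorem}\label{th:clt}
Suppose that $Y$ is a dissociated RCE matrix and that $h$ is a $p\times q$ kernel with $\E[h(Y_S)^2]<\infty$. If $m_N/N\to\rho$ and $n_N/N\to1-\rho$ for some $\rho\in(0,1)$, then
\begin{equation*}
\sqrt N\,(U^h_N-U^h_\infty)\xrightarrow[N\to\infty]{\mathcal D}\mathcal N(0,V^h),
\qquad\text{where}\quad
V^h=\frac{p^2}{\rho}\gamma^{1,0}+\frac{q^2}{1-\rho}\gamma^{0,1}.
\end{equation*}
\end{theorem}

We use two facts about second moments, each proved in a few lines in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:symmetry}
For every $S\in\cS_N$, we have $\E[X_SZ_N]=s_N$. Hence, if $W$ is the average of the $X_S$ over any nonempty subset of $\cS_N$, then $\E[(W-Z_N)^2]=\E[W^2]-s_N$.
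\end{lemma}

\begin{lemma}\label{lem:variance}
We have $Ns_N\to V^h$ as $N\to\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
Fix $M$ with $m_M\ge p$ and $n_M\ge q$. For $\ell\ge1$, let $B_\ell$ be the average of the $X_S$ over all $S$ inside the diagonal block
\begin{equation*}
(\ell-1)m_M<i\le\ell m_M,\qquad(\ell-1)n_M<j\le\ell n_M .
\end{equation*}
By exchangeability, each $B_\ell$ has the law of $Z_M$. By dissociation, $B_{\ell+1}$ is independent of $(B_1,\dots,B_\ell)$. So the $B_\ell$ are i.i.d., with mean $0$ and variance $s_M$.

The leading $m_N\times n_N$ submatrix contains the first $k_N:=\lfloor\min(m_N/m_M,\,n_N/n_M)\rfloor$ blocks. For large $N$, put $W_N:=(B_1+\dots+B_{k_N})/k_N$. Then
\begin{equation*}
N\,\E[W_N^2]=\frac{N}{k_N}\,s_M\xrightarrow[N\to\infty]{}V_M:=\max\Big(\frac{m_M}{\rho},\frac{n_M}{1-\rho}\Big)\,s_M ,
\end{equation*}
and $\sqrt N\,W_N$ converges in distribution to $\mathcal N(0,V_M)$ by the classical CLT. The two lemmas give
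\begin{equation}\label{eq:distance}
N\,\E[(W_N-Z_N)^2]=N\,\E[W_N^2]-Ns_N\xrightarrow[N\to\infty]{}V_M-V^h .
\end{equation}
Since $|e^{\mathrm ix}-e^{\mathrm iy}|\le|x-y|$, the Cauchy-Schwarz inequality yields, for every real $t$,
\begin{equation*}
\limsup_{N\to\infty}\Big|\E\big[e^{\mathrm it\sqrt NZ_N}\big]-e^{-t^2V_M/2}\Big|\le|t|\sqrt{V_M-V^h}.
\end{equation*}
Now let $M\to\infty$. The maximum in the definition of $V_M$ is $M(1+o(1))$, so $V_M\to V^h$ by Lemma~\ref{lem:variance}. Therefore $\E[e^{\mathrm it\sqrt NZ_N}]\to e^{-t^2V^h/2}$, and L\'evy's continuity theorem ends the proof.
\end{proof}

\begin{remark}
Asymptotic normality itself requires no covariance calculation: Lemma~\ref{lem:variance} is needed only to identify the limiting variance. Indeed, the left-hand side of \eqref{eq:distance} is nonnegative, so Lemma~\ref{lem:symmetry} alone gives $\limsup_N Ns_N\le V_M<\infty$ for each $M$. As $V_M=(1+o(1))Ms_M$, we get $\limsup_N Ns_N\le\liminf_M Ms_M$. Thus $Ns_N$ has a finite limit, and the proof applies with this limit in place of $V^h$.
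\end{remark}

\begin{remark}
The projection method has four steps before the classical CLT can be applied. It invokes the AHK theorem, constructs row and column effects by conditioning, computes the covariance of their sum with $U^h_N$, and counts overlaps as in Lemma~\ref{lem:variance}. Here the first three steps give way to the diagonal blocks and Lemma~\ref{lem:symmetry}, at the cost of the final limit in $M$. The argument does not produce the decomposition of \cite{LDMR}, which remains useful for other purposes.
\end{remark}

\begin{remark}
The same proof covers the unequal growth rates discussed in \cite[Section 4]{LDMR}. Let $a_N\to\infty$ satisfy $a_N/m_N\to\alpha$ and $a_N/n_N\to\beta$, where $\alpha,\beta\in[0,\infty)$ are not both zero. By \eqref{eq:variance} below, $a_Ns_N\to V:=\alpha p^2\gamma^{1,0}+\beta q^2\gamma^{0,1}$. With the scaling $a_N$ in place of $N$, the constant $V_M$ becomes $\max(\alpha m_M,\beta n_M)\,s_M=(1+o(1))\,a_Ms_M$. Hence $\sqrt{a_N}\,Z_N$ converges in distribution to $\mathcal N(0,V)$.
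\end{remark}

\appendix

\section{Proofs of the lemmas of Section~\ref{sec:clt}}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:symmetry}]
Permutations of $\llbracket m_N\rrbracket$ and $\llbracket n_N\rrbracket$ leave $Z_N$ unchanged and can send any element of $\cS_N$ to any other. By \eqref{eq:invariance}, $\E[X_SZ_N]$ is therefore the same for all $S\in\cS_N$. Averaging over $S$ shows that its value is $\E[Z_N^2]=s_N$. It follows that $\E[WZ_N]=s_N$, and expanding $(W-Z_N)^2$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Write $m=m_N$, $n=n_N$ and $\varepsilon=1/\min(m,n)$, and fix $S\in\cS_N$. By Lemma~\ref{lem:symmetry}, $s_N=\E[X_SZ_N]=\sum_{r,c}\pi^{r,c}\gamma^{r,c}$, where $\pi^{r,c}$ is the proportion of $T\in\cS_N$ having exactly $r$ rows and $c$ columns in common with $S$. We have
\begin{equation*}
\pi^{1,0}=\frac{p\binom{m-p}{p-1}\binom{n-q}{q}}{\binom mp\binom nq}=\frac{p^2}{m}+O(\varepsilon^2),
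\qquad\text{and likewise}\qquad
\pi^{0,1}=\frac{q^2}{n}+O(\varepsilon^2).
\end{equation*}
The proportion of $T$ containing two given nodes of $S$ is $O(\varepsilon^2)$, so $\pi^{r,c}=O(\varepsilon^2)$ whenever $r+c\ge2$. Since $\gamma^{0,0}=0$, we obtain
\begin{equation}\label{eq:variance}
s_N=\frac{p^2}{m}\gamma^{1,0}+\frac{q^2}{n}\gamma^{0,1}+O(\varepsilon^2).
\end{equation}
Multiplying by $N$ and letting $N\to\infty$ proves the lemma.
\end{proof}

\end{document}
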